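# A Short Proof of Universal Bayesian Adaptation

Claude

*Autonomous unpublished manuscript*

**Summary:** Lember and van der Vaart (2007) showed that a posterior distribution on probability densities adapts to a list of models whose prior weights decrease exponentially with their rates. The assumptions are an entropy bound on the small models, a lower bound on prior mass near the true density, and an inequality between the constants involved. We give a short, self-contained proof for the Hellinger and $L_1$-distances, and for the $L_2$-distance when the densities are uniformly bounded. One application of Hölder's inequality replaces both the construction of tests and its usual substitute, a martingale recursion over the observations. We also determine the exact inequality that the constants must satisfy.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown density $p_0$. Suppose that several models $\mathcal P_{n,\alpha}$, $\alpha\in A$, are available, each with its own prior $\Pi_{n,\alpha}$ and target rate $\varepsilon_{n,\alpha}$. A Bayesian who does not know which model suits $p_0$ can give them weights $\lambda_n$ and use the prior

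$$\Pi_n=\int_A\Pi_{n,\alpha}\,\lambda_n(d\alpha).\tag{1.1}$$

With $X=(X_1,\dots,X_n)$, the posterior is

$$\Pi_n(B\mid X)=\frac1D\int_B R_p\,d\Pi_n(p),\qquad R_p=\prod_{i=1}^n\frac{p}{p_0}(X_i),\qquad D=\int R_p\,d\Pi_n(p).\tag{1.2}$$

The procedure adapts if the posterior contracts to $p_0$ at the rate of the most suitable model. Theorem 2.1 of Lember and van der Vaart (2007) establishes this, under entropy and prior mass conditions, for weights proportional to $\exp[-Cn\varepsilon_{n,\alpha}^2]$.

Only one step in the proof is difficult: showing that a small ball of densities away from $p_0$ has exponentially small posterior mass. There are two standard ways to take it.

The first is the method of Ghosal et al. (2000), followed by Lember and van der Vaart (2007), Ghosal et al. (2008) and Jiang (2014). It uses the tests of Le Cam (1973) and Birgé (1983). Their existence is usually derived from the minimax theorem together with an inductive bound on the affinity between convex hulls of product measures.

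The second is due to Walker (2004) and Walker et al. (2007), and was applied to adaptation by Xing (2008). It is the shortest earlier route known to us. The integrated likelihood of the ball is factorized into $n$ random predictive densities, and a fractional moment is bounded by conditioning on the observations one at a time. Other bounds that avoid tests, such as Corollary 3.3 of Zhang (2006) or the theorems of Mildner (2026), assume upper brackets or deviation bounds for the likelihood in place of metric entropy.

In the present proof a ball is represented by a single nonrandom density: *the mean of a posterior draw, given that the draw falls in the ball and that $D$ is not too small*. With this choice, the constant 1 can be written as a product of three functions whose integrals are immediate, and Hölder's inequality gives the required bound (Lemma 3.1). There is no test, no optimization over the ball, no filtration and no induction on $n$. The same lemma disposes of the large models, which have no entropy bound.

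Bounds of the form of Lemma 3.1 also follow from the two earlier methods. What is new, as far as we know, is the proof. It was suggested by the arguments of Csiszár (1984) and Marton (1986), who condition a product measure on an event and study the resulting marginals. Comparing $p_0$ with a midpoint $(p_0+q)/2$ is a device from the theory of maximum likelihood; see Birgé and Massart (1993) and van de Geer (1993). The lower bound on $D$ is Lemma 8.1 of Ghosal et al. (2000), whose short proof we include.

Section 2 states the theorem, relates it to the original formulation, and shows that its condition on the constants is sharp. Section 3 contains the complete proof.

### 1.1 Notation

Densities are taken relative to a $\sigma$-finite measure $\mu$. The law with density $p$ is written $P$, and $Pf=\int fp\,d\mu$. The set $\mathcal P_n=\bigcup_\alpha\mathcal P_{n,\alpha}$ carries a $\sigma$-field for which $(x,p)\mapsto p(x)$ is measurable. The index set $A$ is an arbitrary measurable space, $\alpha\mapsto\varepsilon_{n,\alpha}>0$ is measurable, and $\Pi_{n,\alpha}$ is a Markov kernel concentrated on $\mathcal P_{n,\alpha}$. On the event $D=0$ the posterior may be any probability measure. Put

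$$K_n(r)=\Big\{p\in\mathcal P_n:\ P_0\log\frac{p_0}{p}\le r^2,\ \ P_0\Big(\log\frac{p_0}{p}\Big)^2\le r^2\Big\}.$$

A *mixture* of a measurable set $B\subset\mathcal P_n$ is a density $q(x)=\int p(x)\,d\pi(p)$, for a probability measure $\pi$ on $B$.

The distance $d$ is the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$, the $L_1$-distance or the $L_2$-distance. In the last case all densities, including $p_0$, are assumed bounded by a fixed constant $b$. The least number of closed balls of radius $\varepsilon$ that cover $\mathcal S$ is $N(\varepsilon,\mathcal S,d)$. We need two properties of $d$.

* **(D1)** $d\le\kappa h$, with $\kappa=1$, $2$ and $2\sqrt b$ in the three cases. This follows from $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$, with the Cauchy–Schwarz inequality for $L_1$.
* **(D2)** If $d(p,p')\le r$ for all $p\in B$, then $d(q,p')\le r$ for every mixture $q$ of $B$. This follows from Jensen's inequality, since $(\sqrt t-\sqrt s)^2$, $|t-s|$ and $(t-s)^2$ are convex in $t$.

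## 2 Main results

Fix a constant $C>0$, a measure $\lambda$ on $A$ and measurable sets $A_n\subset A$. The model weights are

$$\lambda_n(d\alpha)=\frac{1}{\Lambda_n}\,e^{-Cn\varepsilon_{n,\alpha}^2}\,1_{A_n}(\alpha)\,\lambda(d\alpha),\tag{2.1}$$

where the normalizing constant $\Lambda_n$ is assumed positive and finite. Given indices $\beta_n\in A_n$, abbreviate $\varepsilon_n=\varepsilon_{n,\beta_n}$. For positive constants $H,T,\underline F,F$ define

$$\mathcal S_n=\bigcup\big\{\mathcal P_{n,\alpha}:\ \alpha\in A_n,\ \varepsilon_{n,\alpha}^2\le H\varepsilon_n^2\big\},$$

$$U_n=\Big\{\alpha\in A_n:\ \varepsilon_{n,\alpha}^2\le T\varepsilon_n^2,\ \ \Pi_{n,\alpha}\big(K_n(\underline F\varepsilon_n)\big)\ge e^{-FTn\varepsilon_n^2}\Big\}.$$

Thus $\mathcal S_n$ is the union of the small models, and $U_n$ indexes models that have a good rate and enough prior mass near $p_0$.

**Theorem 2.1** *Let $C,\underline E,E,\underline F,F,H,T$ be positive constants with*

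$$\tfrac34\,CH>\underline F^2+(C+F)T.\tag{2.2}$$

*Suppose that $n\varepsilon_n^2\to\infty$ and*

$$\log N(\underline E\varepsilon_n,\mathcal S_n,d)\le En\varepsilon_n^2,\tag{2.3}$$

$$\frac{\int_{A_n}e^{-Cn\varepsilon_{n,\alpha}^2/4}\,\lambda(d\alpha)}{\lambda(U_n)}=O(1).\tag{2.4}$$

*Then the posterior (1.2) with the weights (2.1) satisfies*

$$P_0^n\,\Pi_n\big(p:\ d(p,p_0)\ge M\varepsilon_n\mid X\big)\to0$$

*for every constant $M\ge3\underline E$ with $M^2>36\kappa^2(E+3CH/8)$.*

The proof is in Section 3. Lember and van der Vaart (2007) assume $HC\ge2(2\underline F^2+CT+FT)$, which implies (2.2).

**Remark 2.2** The radius in the definition of $U_n$ needs a comment. The original proof uses $\underline F\varepsilon_{n,\alpha}$ when it bounds the prior mass, and $\underline F\varepsilon_n$ when it bounds $D$. The display defining the original set of indices is missing from the copy available to us, so we treat both readings.

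With the radius $\underline F\varepsilon_n$, the original set is contained in $U_n$, and Theorem 2.1 contains the original theorem for all values of the constants.

With the radius $\underline F\varepsilon_{n,\alpha}\le\underline F\sqrt T\varepsilon_n$, apply Theorem 2.1 with $\underline F\sqrt T$ in place of $\underline F$. The conclusion then holds provided

$$\tfrac34\,CH>(\underline F^2+C+F)T.\tag{2.5}$$

The original inequality implies (2.5) whenever $T\le3$. This includes $T=1$, the case from which the corollaries and applications of that paper are derived. For larger $T$ it need not imply (2.5); take $C=F=1$, $\underline F=2$, $T=8$ and $H=48$. Example 2.4 shows that under this reading the assertion is false whenever (2.5) fails. Under either reading, therefore, Theorem 2.1 covers every choice of constants for which the original assertion is true.

**Remark 2.3** As in Remark 2.5 of Lember and van der Vaart (2007), condition (2.3) may be replaced by the local condition

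$$\sup_{\varepsilon\ge\underline E\varepsilon_n}\log N\big(\varepsilon/3,\{p\in\mathcal S_n: d(p,p_0)\le2\varepsilon\},d\big)\le En\varepsilon_n^2.$$

The change in the proof is given at the end of Section 3.

The following example concerns only the sharpness of (2.2), and is not needed for the proof of the theorem. Its third model is in the spirit of the inconsistency example of Barron et al. (1999).

**Example 2.4** Let $H,T\ge1$ and suppose that (2.2) fails. We construct models that satisfy all the other conditions of Theorem 2.1, but whose posterior is not even consistent.

Let $\mu$ be Lebesgue measure on $[0,2]$, and put $p_0=1_{[0,1]}$, $p_*=1_{(1,2]}$, $\varepsilon_n=n^{-1/4}$ and $J=n\varepsilon_n^2$. Let $p_1=ap_0+(1-a)p_*$, where $a=e^{-\underline F^2\varepsilon_n^2}$. Define a prior $\Gamma_n$ as follows: divide $[0,1]$ into $n^3$ equal intervals, choose the left or right half of each by independent fair coins, and take the density equal to 2 on the chosen halves and 0 elsewhere.

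Set $A=\mathbb N\times\{0,1,2\}$, $A_n=\{n\}\times\{0,1,2\}$ and $\beta_n=(n,0)$. Each model is the finite support of its prior in the following table.

| $\alpha$ | $n\varepsilon_{n,\alpha}^2$ | $\lambda\{\alpha\}$ | $\Pi_{n,\alpha}$ |
|---|---|---|---|
| $(n,0)$ | $J$ | $1$ | $\delta_{p_*}$ |
| $(n,1)$ | $TJ$ | $1$ | $e^{-FTJ}\delta_{p_1}+(1-e^{-FTJ})\delta_{p_*}$ |
| $(n,2)$ | $HJ+1$ | $e^{CHJ/4}$ | $\Gamma_n$ |

The set $\mathcal S_n$ has at most two elements, so (2.3) holds with $E=1$. Since $\log(p_0/p_1)=\underline F^2\varepsilon_n^2$ almost surely under $P_0$, we have $(n,1)\in U_n$ as soon as $\underline F\varepsilon_n\le1$. The ratio in (2.4) is then at most 3.

With probability at least $1-1/n$ the observations fall in different intervals, in which case $\int R_p\,d\Gamma_n(p)=1$. Also $R_{p_*}=0$ and $R_{p_1}=e^{-\underline F^2J}$. The posterior odds of the third model are then

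$$\frac{e^{CHJ/4}\,e^{-C(HJ+1)}}{e^{-CTJ}\,e^{-FTJ}\,e^{-\underline F^2J}}\ge e^{-C}.$$

Every density in this model is at distance at least $1/2$ from $p_0$, for each of the three distances.

Finally, $\varepsilon_{n,(n,1)}=\sqrt T\varepsilon_n$. The same construction with $\underline F\sqrt T$ in place of $\underline F$ therefore shows that (2.5) is necessary under the second reading in Remark 2.2.

## 3 Auxiliary lemmas and proofs

The two lemmas hold for every $n$ and every prior $\Pi_n$.

**Lemma 3.1** *Let $B\subset\mathcal P_n$ be measurable and $\eta\ge0$, and suppose that $h(q,p_0)\ge\eta$ for every mixture $q$ of $B$. Then, for every $\tau>0$,*

$$P_0^n\big[1_{\{D\ge\tau\}}\,\Pi_n(B\mid X)\big]\le\sqrt{\Pi_n(B)/\tau}\;e^{-n\eta^2/4}.$$

**Proof:** Call the left side $\delta$, and assume $\delta>0$. It is the total mass of the measure $\nu$ on pairs $(p,X)$ given by

$$\nu f=P_0^n\Big[1_{\{D\ge\tau\}}\int_Bf(p,X)\,\frac{R_p}{D}\,d\Pi_n(p)\Big].$$

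Let $q$ be the mean of $p$ under $\nu/\delta$, which is a mixture of $B$. Put $g=2p_0/(p_0+q)$, with $g=0$ where $p_0=0$, and

$$u=\prod_{i=1}^n\frac1{g(X_i)},\qquad v=\prod_{i=1}^n\frac{g(X_i)}{Pg},\qquad w=Pg .$$

These are positive and finite $\nu$-almost everywhere, because $0<g\le 2$ almost surely under $P_0$, and $Pg=0$ forces $R_p=0$ almost surely. Their integrals satisfy

$$\begin{aligned}
\nu u&\le P_0^nu=\Big(\int_{p_0>0}\frac{p_0+q}2\,d\mu\Big)^n\le1,\\
\nu v&\le\frac1\tau\int_{B\cap\{Pg>0\}}P^nv\;d\Pi_n(p)\le\frac{\Pi_n(B)}\tau,\\
\nu w&=\delta\int qg\,d\mu\le\delta\int\sqrt{p_0q}\,d\mu=\delta\big(1-\tfrac12h^2(q,p_0)\big)\le\delta e^{-\eta^2/2}.
\end{aligned}$$

The first line uses that the posterior has mass at most 1. The second uses $D\ge\tau$ and $P_0^n(vR_p)\le P^nv=1$. The third uses the definition of $q$, and that a harmonic mean is at most the geometric mean.

Since $uvw^n=1$, Hölder's inequality with $n+2$ equal exponents gives

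$$\delta^{n+2}=\Big(\nu\big[(uvw^n)^{1/(n+2)}\big]\Big)^{n+2}\le(\nu u)(\nu v)(\nu w)^n\le\frac{\Pi_n(B)}\tau\,\delta^n\,e^{-n\eta^2/2}.$$

Divide by $\delta^n$ and take square roots. □

**Lemma 3.2** *For all $r,t>0$,*

$$P_0^n\Big(D<\Pi_n\big(K_n(r)\big)\,e^{-nr^2-t}\Big)\le\frac{nr^2}{t^2}.$$

**Proof:** We may assume $\Pi_n(K_n(r))>0$. Let $\pi$ be the prior conditioned on $K_n(r)$, and put $\ell(x)=\int\log(p_0/p)(x)\,d\pi(p)$. By Fubini's theorem and Jensen's inequality, $P_0\ell\le r^2$, $P_0\ell^2\le r^2$ and

$$D\ge\Pi_n\big(K_n(r)\big)\int R_p\,d\pi(p)\ge\Pi_n\big(K_n(r)\big)\,e^{-\sum_i\ell(X_i)}.$$

The event in the lemma thus implies $\sum_i(\ell(X_i)-P_0\ell)>t$. Apply Chebyshev's inequality. □

**Proof of Theorem 2.1:** Put $J=n\varepsilon_n^2$, and let $2\gamma>0$ be the difference between the two sides of (2.2). Let $c$ bound the ratio in (2.4) for large $n$, and define

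$$z=\frac1{\Lambda_n}\int_{A_n}e^{-Cn\varepsilon_{n,\alpha}^2/4}\,\lambda(d\alpha)\ge1,\qquad \tau=\frac zc\,e^{-(3CH/4-\gamma)J}.$$

By (2.1), the definition of $U_n$ and (2.4),

$$\Pi_n\big(K_n(\underline F\varepsilon_n)\big)\ge\frac{\lambda(U_n)}{\Lambda_n}\,e^{-(C+F)TJ}\ge\frac zc\,e^{-(C+F)TJ}=\tau\,e^{(\underline F^2+\gamma)J}.$$

Lemma 3.2 with $r=\underline F\varepsilon_n$ and $t=\gamma J$ gives $P_0^n(D<\tau)\le\underline F^2/(\gamma^2J)$.

By (2.3) and $M\ge3\underline E$, the set $\{p\in\mathcal S_n:d(p,p_0)\ge M\varepsilon_n\}$ is covered by $N\le e^{EJ}$ balls $B_1,\dots,B_N\subset\mathcal P_n$ of radius $M\varepsilon_n/3$, each of which meets it. By (D2) and the triangle inequality, every mixture $q$ of one of these balls has $d(q,p_0)\ge M\varepsilon_n/3$. By (D1), Lemma 3.1 applies to each ball with $\eta=M\varepsilon_n/(3\kappa)$. Here $\Pi_n(B_j)/\tau\le ce^{3CHJ/4}$, since $z\ge1$.

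Let $B_0$ be the part of $\{p\in\mathcal P_n:d(p,p_0)\ge M\varepsilon_n\}$ outside these balls. It is measurable and disjoint from $\mathcal S_n$, so

$$\Pi_n(B_0)\le\lambda_n\big(\alpha:\varepsilon_{n,\alpha}^2>H\varepsilon_n^2\big)\le z\,e^{-3CHJ/4}=c\,\tau e^{-\gamma J}.$$

Apply Lemma 3.1 to $B_0$ with $\eta=0$. Adding the bounds for $\{D<\tau\}$, for $B_0$ and for the balls, we obtain

$$P_0^n\,\Pi_n\big(d(p,p_0)\ge M\varepsilon_n\mid X\big)\le\frac{\underline F^2}{\gamma^2J}+\sqrt c\,e^{-\gamma J/2}+\sqrt c\,\exp\Big[\Big(E+\frac{3CH}8-\frac{M^2}{36\kappa^2}\Big)J\Big].$$

All three terms tend to zero as $J\to\infty$. □

Under the local condition of Remark 2.3, cover each shell $\{p\in\mathcal S_n: iM\varepsilon_n\le d(p,p_0)<(i+1)M\varepsilon_n\}$, $i\ge1$, by at most $e^{EJ}$ balls of radius $iM\varepsilon_n/3$ that meet it. Lemma 3.1 applies to these with $\eta=iM\varepsilon_n/(3\kappa)$. The last term of the bound becomes $\sqrt c\,e^{(E+3CH/8)J}\sum_{i\ge1}e^{-i^2M^2J/(36\kappa^2)}$, which tends to zero for the same values of $M$.

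## References

A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27:536–561, 1999.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.

L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97:113–150, 1993.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12:768–793, 1984.

S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531, 2000.

S. Ghosal, J. Lember, and A. van der Vaart. Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.*, 2:63–89, 2008.

W. Jiang. Some simple formulas for posterior convergence rates. *International Scholarly Research Notices*, Article 469340, 2014.

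L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.

J. Lember and A. van der Vaart. On universal Bayesian adaptation. *Statistics & Decisions*, 25:127–152, 2007.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32:445–446, 1986.

T. Mildner. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214, 2026.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, 21:14–44, 1993.

S. G. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 32:2028–2043, 2004.

S. G. Walker, A. Lijoi, and I. Prünster. On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.*, 35:738–746, 2007.

Y. Xing. On adaptive Bayesian inference. *Electron. J. Stat.*, 2:848–862, 2008.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34:2180–2210, 2006.
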